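\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mrd}{\,\mathrm{d}}

\begin{document}
\title{Equally spaced points on a space-filling curve:\\ how small can the discrepancy be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider curves $H:[0,1]\to[0,1]^d$, $d\ge2$, that carry the uniform distribution to the uniform distribution and are H\"older continuous with exponent $1/d$. For Hilbert's curve, He and Owen showed that the $n$ points $H(i/n)$ have star-discrepancy $O(n^{-1/d})$. Let $\gamma_d$ be the supremum of those $\gamma$ for which a single curve in this class has discrepancy $O(n^{-\gamma})$ over all $n$. We prove that $\gamma_2=3/4$, and that
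$$1-\frac{2}{d-3}\le\gamma_d\le1-\frac1{d+1}\qquad\text{for } d\ge9 .$$
The second inequality holds for all $d\ge3$. Thus no such curve turns equally spaced points into low discrepancy points at every sample size, but the best exponent tends to one as the dimension grows. The curves used for $d\ge9$ come from a probabilistic construction and visit almost every point $2^d$ times. If the bound must hold uniformly over all shifts of the points $i/n$, then the best exponent is exactly $1/2+1/(2d)$ for every $d\ge2$.
\end{abstract}

\section{Introduction}

A space-filling curve $H$ converts a quadrature rule on $[0,1]$ into one on $[0,1]^d$. Such curves are used in sequential quasi-Monte Carlo \citep{gc} and in rendering \citep{kwb}. The simplest input is the lattice $0,1/n,\dots,(n-1)/n$. \citet{ho} proved that its image under Hilbert's curve has star-discrepancy $O(n^{-1/d})$. For the usual Hilbert curve that order is attained at $n=2^{dm}$, where the points are vertices of a grid. Their argument uses only preservation of measure and a H\"older condition, and they remark that it covers the curves of Peano and Sierpinski as well.

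In this paper we ask how much can be gained by choosing the curve well. For one value of $n$, a curve can be threaded through any good point set. The difficulty is that the same curve has to serve every $n$. The lattices with $n\le N$ contain about $N^2$ distinct points, while the curve, viewed at the resolution of an $N$ point sample, has only about $N$ pieces.

The earlier work that we know of fixes the curve and changes the input. \citet{schretter} compare van der Corput and golden ratio inputs on Hilbert's curve. \citet{xx} use independent stratified inputs on that curve, and obtain $O(n^{-1/2-1/(2d)}\sqrt{\log n})$ with high probability. That is the order for jittered sampling \citep{beck87,ps,doerr}. One might guess that the jittered exponent is the limit for our question too. This is true in the plane and false for $d\ge9$.

Section~\ref{curves} defines the class of curves. Section~\ref{lower} shows that on every such curve the discrepancy is, for infinitely many $n$, at least a constant times $n^{-3/4}$ if $d=2$, and $n^{-d/(d+1)}$ if $d\ge3$. For the worst shift of the lattice, the corresponding bound is $n^{-1/2-1/(2d)}$. Section~\ref{random} randomizes the cuts in Peano's construction. Almost every resulting curve has discrepancy $O(n^{-1/2-1/(2d)}\log(n)^4)$ for all $n$ and all shifts. Section~\ref{adaptive} deforms that curve by moving the images of rational numbers individually. For $d\ge9$ this attains every exponent below $\frac12+\frac12\sqrt{1-8/d}$. Section~\ref{discussion} collects the results and describes the gap that remains for unshifted lattices when $d\ge3$.

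\section{Admissible Curves}\label{curves}

We take $d\ge2$, write $\lambda_d$ for Lebesgue measure, and use the maximum norm $\norm{\cdot}$, so that balls are cubes. A box is a product of intervals. The M\"obius and Euler functions are $\mu$ and $\varphi$. We fix a smooth even probability density $\chi$ on $\real$ that is positive on $(-1,1)$ and zero elsewhere. Positive constants $C$ and $c$ may change from line to line, and they do not depend on the sample size.

\begin{defn}
A map $H:[0,1]\to[0,1]^d$ is \emph{admissible} if it has these two properties:
\begin{itemize}
\item A(1): $\lambda_1(H^{-1}(A))=\lambda_d(A)$ for every Borel set $A\subset[0,1]^d$.
\item A(2): For some $K\ge1$ and all $s,t$, $\norm{H(s)-H(t)}\le K|s-t|^{1/d}$.
\end{itemize}
\end{defn}

These are properties P(3) and P(4) of \citet{ho}, with an arbitrary constant. We do not require $H$ to be one-to-one almost everywhere.

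For $0\le\Delta<1$, the star-discrepancy of the shifted lattice on $H$ is
$$
D_n(H,\Delta)=\sup_{a\in[0,1]^d}\Bigl|\frac1n\#\Bigl\{0\le i<n\Bigm| H\Bigl(\frac{i+\Delta}n\Bigr)\in[0,a)\Bigr\}-\lambda_d([0,a))\Bigr|,
$$
and $D_n(H)=D_n(H,0)$. We let $\gamma_d$ be the supremum of all $\gamma$ such that $D_n(H)=O(n^{-\gamma})$ for some admissible $H$. By the Koksma--Hlawka inequality \citep{nied}, these points integrate a function with an error of at most a constant times the discrepancy times its Hardy--Krause variation.

\begin{lem}\label{packing}
Let $H$ be admissible and let the points of $T\subset[0,1]$ be at least $\rho\le1$ apart. Then a ball of radius $r$ contains $H(t)$ for at most $C(1+r^d/\rho)$ points $t\in T$.
\end{lem}
\begin{proof}
For these $t$, the intervals $[t-\rho/2,t+\rho/2]\cap[0,1]$ have disjoint interiors and length at least $\rho/2$. They map into the concentric ball of radius $r+K\rho^{1/d}$. Now apply A(1).
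\end{proof}

\section{Star-discrepancy}\label{lower}

The error of the $n$ point lattice rule is a sum of Fourier coefficients at the multiples of $n$. Recovering the coefficients by M\"obius inversion is classical; see for instance \citet{cc}. It needs more smoothness than $f\circ H$ has. Indeed, a nonzero even continuous function can have all of its lattice sums equal to zero \citep{bc}. We will remove only the small prime multipliers by inversion. The rest are controlled by showing that $H(t)$ and $H(lt)$ are rarely close. As in \citet{roth}, the lower bound comes from pairing the errors with an auxiliary oscillating function.

Fix an admissible $H$, and put $H^+(t)=H(\{t\})$ and $H^-(t)=H(1-\{t\})$, where $\{t\}$ is the fractional part. For large $N$ let $h=N^{-1/d}$, choose $\rho_1=h$ and $\rho_2,\dots,\rho_d\in[h,1]$, and set
$$B=\prod_{j=1}^d[-\rho_j,\rho_j],\qquad V=\prod_{j=1}^d\rho_j.$$
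Any $V\in[N^{-1},N^{-1/d}]$ can be obtained. The constants in this section do not depend on $N$ or the $\rho_j$.

\begin{lem}\label{dilation}
Let $\theta\ge1$ and $H',H''\in\{H^+,H^-\}$. There is $C=C(d,K,\theta)$ such that, for every integer $l\ge2$,
$$\lambda_1\{t\in[0,1)\mid H'(t)-H''(lt)\in\theta B\}\le C^{1+\log N/\log l}\,V .$$
\end{lem}
\begin{proof}
For $0<u\le1$ define $B(u)$ and $V(u)$ like $B$ and $V$, with $\max(\rho_j,u)$ in place of $\rho_j$. Let
$$p(u)=\sup_{x\in\real^d}\lambda_1\{t\in[0,1)\mid H'(t)-H''(lt)\in x+B(u)\},$$
and put $u_i=l^{-i/d}$. Fix $i\ge1$ and $x$, and let $A$ be the set in this display for $u=u_i$. Split $[0,1)$ into half-open intervals $I$ of length $l^{-i}$. On $I$, $H'(t)$ varies by at most $Ku_i$. The map $t\mapsto\{lt\}$ takes $I$ affinely onto an interval of length $u_{i-1}^d$, so $H''(lt)$ varies by at most $Ku_{i-1}$.

If $I$ meets $A$, then $H'(t)-H''(lt)\in x+(1+2K)B(u_{i-1})$ throughout $I$. That box is covered by $O(1)$ translates of $B(u_{i-1})$, so these intervals have total length at most $Cp(u_{i-1})$. For $t\in A\cap I$, the point $H''(lt)$ lies both in a fixed translate of $(1+K)B(u_i)$ and in a fixed ball of radius $Ku_{i-1}$. By A(1),
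$$
\frac{\lambda_1(A\cap I)}{\lambda_1(I)}\le C\prod_{j=1}^d\frac{\min(\max(\rho_j,u_i),u_{i-1})}{u_{i-1}}=C\frac{V(u_i)}{V(u_{i-1})}.
$$
Therefore $p(u_i)/V(u_i)\le Cp(u_{i-1})/V(u_{i-1})$, while $p(1)/V(1)\le1$. For $i=\lceil\log N/\log l\rceil$ we have $B(u_i)=B$. Covering $\theta B$ by translates of $B$ finishes the proof.
\end{proof}

\begin{thm}\label{ThmLower}
Let $H$ be admissible. Put $g=3/4$ if $d=2$ and $g=d/(d+1)$ if $d\ge3$. Then
\begin{align}
\limsup_{n\to\infty}\ n^{g}D_n(H)&>0,\label{low1}\\
\limsup_{n\to\infty}\ n^{1/2+1/(2d)}\sup_\Delta D_n(H,\Delta)&>0.\label{low2}
\end{align}
\end{thm}
\begin{proof}
\emph{Test functions.} Let $f(x)=\prod_j\chi(x_j/\rho_j)$. Its translates have uniformly bounded Hardy--Krause variation. For $y\in\real^d$ put
$$F_y(t)=f(H^+(t)-y)+f(H^-(t)-y).$$
This is even and has period one, and it vanishes unless $y\in[-1,2]^d$. The unordered pair $\{H^+(t),H^-(t)\}$ is H\"older continuous even across the integers, so $|F_y(s)-F_y(t)|\le C(N|s-t|)^{1/d}$. Write $\chi_r(t)=\chi(t/r)/r$. For a constant $M\ge1$, let
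$$\psi=\chi_{1/(MN)}-\chi_{M/N},\qquad G_y=\psi*F_y .$$
We claim that if $M$ is large enough, then for all large $N$,
\begin{equation}\label{energy}
\int\!\!\int_0^1F_y(t)G_y(t)\mrd t\mrd y\ge cV .
\end{equation}

Let $W=f*f$. Then $0\le W\le W(0)=cV$, and $W(x)=0$ if $|x_1|>2h$. The integral $\int F_y(s)F_y(t)\mrd y$ is the sum of the four terms $W(H^\pm(s)-H^\pm(t))$. If $|s-t|\le1/(MN)$, then one of the four arguments has norm at most $CM^{-1/d}h$, so the sum is at least $W(0)/2$ for large $M$. Next fix $t$ and let $s$ range over $|s-t|\le M/N$. Then $H^\pm(s)$ stays in at most two balls of radius $CM^{1/d}h$. By A(1), its first coordinate is within $2h$ of a given value on a set of measure at most $Ch(M^{1/d}h)^{d-1}=CM^{-1/d}M/N$. So the left side of \eqref{energy} is at least $W(0)(1/2-CM^{-1/d})$, with $C$ independent of $M$. This proves the claim, and we fix $M$.

Because $\psi$ is smooth and even with integral zero,
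\begin{equation}\label{psihat}
|\hat\psi(n)|\le C\min\{(n/N)^2,(N/n)^2\}.
\end{equation}

\emph{Shifted lattices.} For $n\ge1$,
$$\int_0^1f(H(t)-y)e^{-2\pi\mathrm{i}nt}\mrd t=\int_0^1e^{-2\pi\mathrm{i}\Delta}\,\frac1n\sum_{i=0}^{n-1}f\Bigl(H\Bigl(\frac{i+\Delta}n\Bigr)-y\Bigr)\mrd\Delta,$$
and so $|\hat F_y(n)|\le C\sup_\Delta D_n(H,\Delta)$. If \eqref{low2} were false, then Parseval's identity and \eqref{psihat} would make the left side of \eqref{energy} $o(N^{-1/d})$. The choice $V=N^{-1/d}$ gives a contradiction.

\emph{Unshifted lattices.} Suppose that $D_n(H)=o(n^{-g})$. Take $L=N^g$ and $V=\kappa N^{1-2g}$, where the constant $\kappa\in(0,1)$ will be chosen last. This $V$ is in the allowed range for large $N$. In both cases of the definition of $g$,
\begin{equation}\label{balance}
VL^{1-1/d}\le\kappa,\qquad L^{-1/d}\sqrt{NV}\le\sqrt\kappa .
\end{equation}

Let $A_y$ be the set of $t$ for which $H^+(t)$ or $H^-(t)$ lies in $y+\theta B$. We take the constant $\theta$ so large that $A_y$ contains the $M/N$ neighborhood of the support of $F_y$. The measure of $A_y$ in one period is at most $CV$. For $l\ge1$, the smoothed function $F_{y,l}=\chi_{1/(Nl)}*F_y$ satisfies
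\begin{equation}\label{smooth}
|F_y-F_{y,l}|\le Cl^{-1/d}1_{A_y},\qquad |F_{y,l}''|\le C(Nl)^2l^{-1/d}1_{A_y}.
\end{equation}
The moments of $\psi$ of orders zero and one vanish, so $\psi$ has a second antiderivative supported in $[-M/N,M/N]$. Hence $G_y=N^{-2}\Gamma_y''$ for a periodic $\Gamma_y$, and $|G_y|+|\Gamma_y|\le C1_{A_y}$.

Let $E_n(F)=n^{-1}\sum_{i=0}^{n-1}F(i/n)-\int_0^1F$. For smooth even periodic $F$ this equals $2\sum_{l\ge1}\hat F(ln)$. If $P$ is the product of the primes up to a constant $z$, it follows that
\begin{equation}\label{sieve}
\sum_{k\mid P}\mu(k)\sum_{n\ge1}\hat G_y(n)E_{kn}(F_{y,L})=\sum_{l\ge1,\ (l,P)=1}I_l(y),
\end{equation}
where $I_l(y)=\int_0^1F_{y,L}(t)G_y(lt)\mrd t$. We integrate both sides over $y$.

On the right, only $l=1$ and $l>z$ occur. By \eqref{energy} and \eqref{smooth}, $\int I_1(y)\mrd y\ge cV-CL^{-1/d}V$. For $l\le L$, write $F_{y,L}=(F_{y,L}-F_{y,l})+F_{y,l}$ and integrate the second term by parts twice. For $l>L$, integrate by parts twice directly. This gives
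$$|I_l(y)|\le C\min\{l^{-1/d},L^{2-1/d}l^{-2}\}\int_0^11_{A_y}(t)1_{A_y}(lt)\mrd t .$$
By Fubini's theorem and Lemma~\ref{dilation}, the integral over $y$ of the last factor is at most $C_1^{1+\log N/\log l}V^2$ for a constant $C_1$. The power of $C_1$ is bounded for $l>\sqrt L$. Fix $z$ with $\log C_1/\log z\le1/8$. Then for $z<l\le\sqrt L$ the power is at most $C_1N^{1/8}\le C_1L^{(1-1/d)/2}$. Summing over $l$,
$$\sum_{l>z}\int|I_l(y)|\mrd y\le CL^{1-1/d}V^2\le C\kappa V .$$
So the right side of \eqref{sieve} integrates to at least $(c-C\kappa-o(1))V$.

On the left, $|E_n(F_y)|\le C(D_n(H)+1/n)$. The proportion of points $i/n$ in $A_y$ is at most $CV(1+N/n)$. To see this, note that intervals of length $\min(1/n,1/N)$ starting at these points are disjoint, and they lie in a set like $A_y$ with a larger $\theta$. Thus, uniformly in $y$,
$$|E_n(F_{y,L})|\le C\bigl(D_n(H)+1/n+L^{-1/d}V(1+N/n)\bigr).$$
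We also have $\hat G_y=\hat\psi\hat F_y$ and $\sum_n|\hat F_y(n)|^2\le CV$. By the Cauchy--Schwarz inequality, \eqref{psihat} and \eqref{balance}, the left side of \eqref{sieve} integrates to at most
$$C\sqrt{NV}\bigl(o(N^{-g})+L^{-1/d}V\bigr)\le(o(1)+C\sqrt\kappa)V$$
as $N\to\infty$ with $\kappa$ fixed. Neither $c$ nor $C$ depends on $\kappa$, so a small $\kappa$ gives a contradiction.
\end{proof}

\section{Randomization}\label{random}

In this section the curve is random and the inputs are not. One realization will work for all sample sizes.

\subsection{Randomized Peano Curve}

We perturb Peano's construction \citep{sagan}. A \emph{cell} $E$ is a closed box with an entry corner, the opposite exit corner, and a parameter interval $I_E$ of length $\lambda_d(E)$. The cell of depth $0$ is the unit cube, entered at the origin.

A cell of depth $k$ is cut perpendicularly to axis $j$, where $j\equiv k+1$ modulo $d$. Use affine coordinates in which the cell is $[0,1]^d$ and its entry is the origin, and list coordinate $j$ first. Let $\delta_k=(k+1)^{-2}/10$. Draw $U$ uniformly from $[1/3-\delta_k,1/3+\delta_k]$, independently for all cells, and put $U'=U+1/3$. The three children are the slabs running between consecutive points of the list
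$$(0,\mathbf 0),\quad(U,\mathbf 1),\quad(U',\mathbf 0),\quad(1,\mathbf 1).$$
The interval $I_E$ is cut in the same proportions. When counting parameters, we take these intervals to be half-open.

Since $\sum_k\delta_k<\infty$, every cell of depth $k$ has sides between $c3^{-k/d}$ and $C3^{-k/d}$, with constants depending only on $d$. Consecutive cells share a corner. The nested cells therefore define a map $H_0$ with $H_0(I_E)\subset E$. Two parameters at distance less than $c3^{-k}$ lie in equal or consecutive intervals of depth $k$, which gives A(2) with a nonrandom $K$. The cells of each depth tile the cube and $\lambda_1(I_E)=\lambda_d(E)$, which gives A(1).

In its own coordinates, with $I_E$ rescaled to $[0,1]$, the curve in a cell of depth $k$ is a random admissible curve $G_k$. It is independent of the earlier cuts and its law depends only on $k$.

\begin{lem}\label{bias}
Let $R\subset[0,1]^d$ be a box, let $X>0$, and let $T$ be the intersection of $[0,1)$ with a translate of $X^{-1}\Z$. Then
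$$\Bigl|\sum_{s\in T}\Pr(G_k(s)\in R)-X\lambda_d(R)\Bigr|\le C(k+1)^2\log(2+X).$$
\end{lem}
\begin{proof}
The function $\pi(s)=\Pr(G_k(s)\in R)$ has integral $\lambda_d(R)$. Write $\pi=\pi_1+\pi_2+\pi_3$ according to the child containing $s$. Let $(G^1,G')$ be a copy of $G_{k+1}$, where $G^1$ is the coordinate cut at depth $k$.

In the first child, $s=Uv$ and $G_k(s)=(UG^1(v),G'(v))$. Changing variables from $U$ to $v$ gives
$$\pi_1(s)=\E\int_0^1\frac{s}{2\delta_kv^2}1_{J(v)}(s)\mrd v,$$
where $J(v)$ is the set of $s$ with $|s/v-1/3|\le\delta_k$ and $(sG^1(v)/v,G'(v))\in R$. This is an interval contained in $(0,v)$. As a function of $s$, the integrand has variation at most $1/(\delta_kv)$, and it vanishes on $[r,1]$ if $v<r$. So $\pi_1$ has variation at most $\delta_k^{-1}\log(1/r)$ on $[r,1]$. The same calculation with $1-s$ and $1-v$ bounds the variation of $\pi_3$ on $[0,1-r]$.

In the middle child, $s=U+v/3$ and $G_k(s)=(s+(G^1(v)-v)/3,\mathbf 1-G'(v))$. The integrand is now $1/(6\delta_k)$ times the indicator of an interval, so $\pi_2$ has variation at most $1/(3\delta_k)$.

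Take $r=1/(2+X)$. On $[r,1-r]$, the sum of $\pi$ over $T$ differs from $X\int\pi$ by at most the variation plus $O(1)$. The two end intervals contribute $O(1)$.
\end{proof}

From here on, $\alpha=(d-1)/(2d)$.

\begin{thm}\label{ThmPeano}
With probability one there is a $C<\infty$ such that
\begin{equation}\label{local}
\Bigl|\#\Bigl\{0\le i<n\Bigm| H_0\Bigl(\frac{i+\Delta}n\Bigr)\in R\Bigr\}-n\lambda_d(R)\Bigr|\le C\log(n)^4(1+nr^d)^{\alpha}
\end{equation}
for all $n\ge2$, all $\Delta\in[0,1)$, all $r\le1$ and all boxes $R\subset[0,1]^d$ of diameter at most $r$. In particular,
$$\sup_\Delta D_n(H_0,\Delta)=O\bigl(n^{-1/2-1/(2d)}\log(n)^4\bigr).$$
\end{thm}
\begin{proof}
Fix $n$, $\Delta$ and $R$. Reveal the cells one depth at a time up to depth $\lceil\log_3n\rceil$, and then reveal the whole curve. The conditional expectations of the count minus $n\lambda_d(R)$ form a martingale. At depth $k$ it equals $\sum_EY_E$, where $Y_E$ is the conditional expected count from $I_E$ minus $n\lambda_d(R\cap E)$. Lemma~\ref{bias} gives $|Y_E|\le C\log(n)^3$, also at depth $0$. At the last depth each $I_E$ holds $O(1)$ lattice points.

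Each increment of the martingale is thus a sum over cells of conditionally independent terms of mean zero and size $O(\log(n)^3)$. A term is zero unless its cell meets $\partial R$, and at most $C(1+r3^{k/d})^{d-1}$ cells of depth $k$ do so. The sum of these numbers over the depths is at most $C\log(n)(1+nr^d)^{2\alpha}$. For any $A$, the Azuma--Hoeffding inequality now gives \eqref{local}, with $C=C(A,d)$, outside an event of probability $n^{-A}$.

Apply this to the polynomially many pairs in which $\Delta\in n^{-d}\Z$ and $R$ has corners in $n^{-1}\Z^d$, and use the Borel--Cantelli lemma. Rounding $\Delta$ down to $n^{-d}\Z$ moves each point by at most $K/n$. So a general count lies between two of these counts, for boxes (the smaller possibly empty) whose side lengths differ from those of $R$ by $O(1/n)$. This adds $O(1)$ to the error.
\end{proof}

\subsection{Isolated Fractions}

Let $\cR_n$ be the set of the $\varphi(n)$ fractions in $[0,1)$ whose reduced denominator is $n$. Let $x_t$ be $H_0(t)$ regarded as a point of the torus $\T^d=\real^d/\Z^d$. We will need many fractions whose images are not close to other parts of the curve.

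\begin{defn}
Fix $\beta>0$ and $0<\epsilon<1/d$. A fraction $t\in\cR_n$ is \emph{isolated} if $\norm{x_s-x_t}\ge n^{-(1+\beta)/d-\epsilon}$ for every $s\in[0,1]$ with $|s-t|\ge n^{-1-\beta}$.
\end{defn}

\begin{lem}\label{isolated}
With probability one, for all large $n$, every ball of radius $n^{-1/d+\epsilon}$ in $\T^d$ contains $x_t$ for some isolated $t\in\cR_n$.
\end{lem}
\begin{proof}
Take a nonrandom depth $k'$, with $3^{-k'}\asymp n^{-1-\beta}$, at which all intervals are shorter than $n^{-1-\beta}$. Call $t$ central if $H_0(t)$ lies in the concentric copy of its cell of depth $k'$ scaled by $1-n^{-\epsilon/2}$. Different cells have disjoint interiors, so for large $n$ a central $t\in\cR_n$ is isolated.

Condition on the cells of a depth $k$ with $3^{-k}\asymp n^{-1+\epsilon}$. By inclusion-exclusion, an interval $I\subset[0,1)$ contains $\varphi(n)\lambda_1(I)+O(n^{\epsilon/2})$ members of $\cR_n$. So in each $I_E$ we can pick a $t\in\cR_n$ with relative position in $[0.45,0.55]$. It falls in the middle child. Its relative position there has density at most $1/(6\delta_k)$ and is independent of the normalized curve in that child. By A(1), the noncentral relative positions have measure at most $dn^{-\epsilon/2}$. For large $n$, the chosen fractions are therefore central with probability at least $1/2$ each, independently.

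Divide $[0,1]^d$ into at most $n$ equal cubes with side between a quarter and a half of $n^{-1/d+\epsilon}$. Each contains at least $cn^{\epsilon}$ cells of depth $k$, and each ball in the statement contains one of these cubes. The probability of failure is at most $n2^{-cn^\epsilon}$, which is summable.
\end{proof}

\section{Adaptive Deformation}\label{adaptive}

The image of a fraction with denominator $n$ can be moved a short distance without moving any other fraction of comparable denominator. That distance is much less than the spacing $n^{-1/d}$. In high dimension, many such moves together are still enough to cancel most of the error in Theorem~\ref{ThmPeano}. We give each isolated fraction two random destinations and choose between them. A related use of choices among random points to reduce discrepancy, with no curve involved, is the thinning of \citet{dfgr}. The main work here is to show that the choices made for small denominators do not spoil the larger ones.

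\begin{thm}\label{ThmHigh}
Let $d\ge9$ and $\gamma<\frac12+\frac12\sqrt{1-8/d}$. Then there is an admissible $H$ with $D_n(H)=O(n^{-\gamma})$.
\end{thm}

The proof occupies this section. The smaller root of $\tau(1-\tau)=2/d$ is less than $1-\gamma$ and at most $1/3<\alpha$. So we can fix $\tau<\min(\alpha,1-\gamma)$ with $\tau(1-\tau)>2/d$. Put
\begin{equation}\label{beta}
\beta=\frac2{1-\tau},\qquad\text{so that}\quad \beta/d<\tau .
\end{equation}
Let $\epsilon>0$ be small in terms of $d$, $\tau$ and $\gamma$. Fix a curve $H_0$ satisfying Theorem~\ref{ThmPeano} and Lemma~\ref{isolated}.

We write $X\lessapprox Y$ if $X\le Cn^{c\epsilon}Y$, where $c$ depends only on $d$ and $C$ may depend on all the fixed choices. An event is \emph{very likely} if it fails with probability $O(n^{-A})$ for every $A$. All such bounds below are uniform, so we may intersect polynomially many very likely events.

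M\"obius inversion over the divisors of $n$ transfers \eqref{local} to $\cR_n$, at the cost of a factor $O(n^\epsilon)$. A ball in $\T^d$ is a union of at most $2^d$ boxes in the cube. Integrating by parts on each, as in the Koksma--Hlawka inequality, we get
\begin{equation}\label{localKH}
\Bigl|\sum_{t\in\cR_n}\psi(x_t)-\varphi(n)\int\psi\Bigr|\lessapprox(1+nr^d)^\alpha\max_{0\le j\le d}r^j\norm{D^j\psi}_\infty
\end{equation}
for every smooth $\psi$ on $\T^d$ supported in a ball of radius $r\le1$.

\subsection{Random Twists}

Fix smooth divergence-free vector fields $v_1,\dots,v_d$, compactly supported in $(0,1)^d$, with $v_j$ equal to the $j$th unit vector on $[0.1,0.9]^d$. For example, $v_1=(\partial_2(\phi x_2),-\partial_1(\phi x_2),0,\dots,0)$ for a cutoff function $\phi$. For $\norm\xi\le0.1$ let $T_\xi$ be the time-one flow of $\sum_j\xi_jv_j$. It preserves volume and is the identity near the boundary. It satisfies $\norm{T_\xi-\mathrm{id}}_{C^j}\le C_j\norm\xi$, and $T_\xi x=x+\xi$ on $[0.2,0.8]^d$.

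Let $\ell_m=b^{-m}$ and $\eta_m=\eta/m^2$, where $\eta=\eta(d)$ is small and the integer $b=b(d,\epsilon)$ is large. We deform $\T^d$ in \emph{steps} $k=1,2,\dots$, grouped into \emph{rounds} $m=1,2,\dots$ of $2^d$ steps each. The steps of round $m$ use the grids of half-open cubes of side $\ell_m$ shifted by the vectors in $\{0,\ell_m/2\}^d$. A \emph{twist} acts on each cube $E$ of its grid by a rescaled copy $T_{E,\xi}$ of $T_\xi$. The vector $\xi$ depends on $E$ and has $\norm\xi\le\eta_m$.

Let $\Theta$ be a composition of twists from consecutive steps, applied in order, starting in round $m$ and ending in round $m'$. Then:
\begin{itemize}
\item T(1): $\Theta$ preserves volume, and $\Theta$ and $\Theta^{-1}$ are $2$-Lipschitz.
\item T(2): $\norm{\Theta x-x}\le C_0\eta_m\ell_m\le\ell_m/100$, where $C_0=C_0(d)$.
\item T(3): $\norm{D^j\Theta}_\infty\le C_j\ell_{m'}^{1-j}$ for $j\ge1$.
\end{itemize}
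The first two hold because $\sum_m\eta_m$ is small. The third follows by induction on $j$. By the chain rule, one more twist from round $i$ multiplies the bound by $1+C\eta_i$ and adds at most $C_j\eta_i\ell_i^{1-j}$.

Call $\Theta$ \emph{free} if all of its vectors are independent, and $\xi/\eta_i$ has density $\prod_j\chi(x_j)$ for each vector $\xi$ of round $i$.

\begin{lem}\label{density}
Let $\Theta$ be free, start at the first step of round $m$, and contain that round. Then $\Theta x$ has a density $p(x,y)$, which vanishes for $\norm{x-y}>\ell_m/100$, and
\begin{align*}
|D_x^jp(x,y)|&\le C_j(\eta_m\ell_m)^{-d-j}&&\text{for } j\ge0,\\
p(x,y)&\ge c(\eta_m\ell_m)^{-d}&&\text{if }\norm{x-y}\le\eta_m\ell_m/4 .
\end{align*}
Points that are more than $3\ell_m$ apart have independent images.
\end{lem}
\begin{proof}
By T(2), the trajectory of $x$ involves only cubes within $\ell_m/100$ of $x$. This gives the statements on support and independence.

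Any $x_0$ lies in the central part $[1/4,3/4]^d$ of a cube at some step of round $m$. Let $\Theta_1$ and $\Theta_2$ be the compositions before and after that step. For $x$ near $x_0$ we have $\Theta x=\Theta_2(\Theta_1x+\ell_m\xi)$. So $p(x,y)=\E\,\varrho(\Theta_2^{-1}y-\Theta_1x)$, where $\varrho$ is the density of $\ell_m\xi$. The upper bounds follow from T(3).

If $b\ge8C_0$, the rounds after $m$ move points by at most $\eta_m\ell_m/8$. With probability at least $c$, the $O(1)$ other vectors of round $m$ near $x$ are so small that $\norm{\Theta_1x-x}+\norm{\Theta_2^{-1}y-y}\le\eta_m\ell_m/4$. The argument of $\varrho$ then has norm at most $\eta_m\ell_m/2$, which gives the lower bound.
\end{proof}

For each $n$, let $m_0(n)$, $m_1(n)$ and $m_2(n)$ be the first rounds in which $\ell_m$ is at most
$$n^{-1/d+2\epsilon},\qquad n^{-(1+\beta)/d-2\epsilon}\qquad\text{and}\qquad n^{-2},$$
respectively. For large $n$ we have $m_0<m_1<m_2$. Let $k(n)$ be the last step of round $m_2(n)$. We take $b$ so large that $2^{k(n)}\le Cn^\epsilon$.

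Now give every cube of every step two vectors $\xi^0$ and $\xi^1$, all independent and distributed as above. For a binary word $w$ of length $|w|=k$, let $\Phi^w$ be the composition of the first $k$ steps that uses the vectors $\xi^{w_j}$ at step $j$. Each $\Phi^w$ is free. If each cube selects one of its two vectors, in any manner, then the trajectory of a given point agrees with its trajectory under some $\Phi^w$. Since there are few words, we can bound counts without knowing the selections.

Let $\cF(Q)=\bigcup_{q\le Q}\cR_q$. Its members are at least $Q^{-2}$ apart.

\begin{lem}\label{count}
Let $Q\ge1$ and $k\le k(n)$, and suppose that the first $k$ steps contain a whole round with $\ell_m\le Q^{-2/d}$. For a fixed Borel function $g:\T^d\to[0,1]$, it is very likely that
$$\sum_{|w|=k}\ \sum_{t\in\cF(Q)}g(\Phi^wx_t)\lessapprox1+Q^2\int g .$$
\end{lem}
\begin{proof}
Fix $w$. Let $m$ be the first such round, and condition on the earlier rounds. By Lemma~\ref{packing} and T(1), the current positions split into $O(1)$ classes, each with mutual distances above $3\ell_m$. By Lemma~\ref{density}, the terms in one class are independent and the sum of their means is $\lessapprox Q^2\int g$. Apply the Chernoff bound and sum over classes and words.
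\end{proof}

\subsection{Switching}

Some isolated fractions, with denominators at least a large constant $q_0$, will be \emph{switched}. A switched $t\in\cR_q$ is \emph{active} from the start of round $m_1(q)$ onward. At each step, a cube uses $\xi^1$ if it contains the current position of an active fraction, and otherwise it uses $\xi^0$. Let $\Phi_k$ be the resulting composition of the first $k$ steps.

Let $t'\in\cR_q$ be switched and let $t\in\cR_n$ be a different fraction. If $q\ge n^{1/\beta}$, then $|t-t'|\ge1/(nq)\ge q^{-1-\beta}$. Isolation gives $\norm{x_t-x_{t'}}\ge q^\epsilon\ell_{m_1(q)}>2\ell_{m_1(q)}$. By T(1),
\begin{equation}\label{separate}
\text{if $q\ge n^{1/\beta}$, then $t$ and $t'$ never share a cube while $t'$ is active.}
\end{equation}
By induction on $n$, the only switches that affect the trajectory of $t\in\cR_n$ are its own and those with denominators below $n^{1/\beta}$.

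We can therefore choose the switches for $n=q_0,q_0+1,\dots$ in turn. Let $S$ be the set of isolated members of $\cR_n$. Let $z_t^0$ be the position $\Phi_{k(n)}x_t$ when $t$ is not switched, and for $t\in S$ let $z_t^1$ be that position when it is. Put $J=\lceil\log_2n\rceil$. Choose $s_t\in\{0,1\}$, with $s_t=0$ outside $S$, to minimize
\begin{equation}\label{objective}
\mathcal D_n=\max_{a\in2^{-J}\Z^d\cap[0,1]^d}\Bigl|\sum_{t\in\cR_n}1_{[0,a)}(z_t^{s_t})-\varphi(n)\lambda_d([0,a))\Bigr|.
\end{equation}
Ties are broken lexicographically, and $t$ is switched if $s_t=1$. Our goal is to show that $\mathcal D_n\lessapprox n^\tau$ is very likely.

This rule looks ahead, so we keep track of which vectors it uses. The decision for $n$ is a function of the points $\Phi^wx_t$ with $|w|\le k(n)$ and $t\in\cF(n)$. Read the vectors in the following order. At the start of round $m$, for each $n\ge q_0$ with $m_1(n)=m$, read the vectors needed to trace these points. At each step, read all remaining vectors of that step. The choice of the next vector always depends only on vectors already read. So at any time, given what has been read, the unread vectors are independent with their original laws.

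If $m_1(n)\le m$, then $n\le Q_m=\ell_m^{-d/\beta}$. Call a cube of step $k$ in round $m$ \emph{special} if it contains $\Phi^wx_t$ for some $|w|=k-1$ and $t\in\cF(Q_m)$. Just before step $k$, the map $\Phi_{k-1}$ and the special cubes are known. Every other cube uses its vector $\xi^0$, which is still unread.

\subsection{Errors in Dyadic Boxes}

Fix a large $n$. Put $h=n^{-1/d}$ and $u=\ell_{m_0(n)}$, so that $h\le u\le n^{2\epsilon}h$. Let $k_0$ be the last step before round $m_0(n)$. Below, $R$ ranges over the half-open dyadic boxes whose shortest side $r_R$ is at least $2^{-J}$. Define
$$B_R=n\lambda_d(R)\min(1,h/r_R),\qquad e_R=n^\tau+n^{-\tau}B_R .$$
For $R=\T^d$ we set $B_R=0$ instead; the estimates in this subsection are trivial for that box. We have $1+\sqrt{B_R}\le2e_R$. If $R[r]$ is the part of $R$ within distance $r$ of its complement, then
\begin{equation}\label{layer}
n\lambda_d(R[r])\le C(r/h)B_R\qquad\text{for } r\ge h .
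\end{equation}
For $0\le k\le k_0$, let $f_k(x)$ be the probability that a free composition of steps $k+1,\dots,k(n)$ maps $x$ into $R$. By T(1), $\int f_k=\lambda_d(R)$.

\begin{lem}\label{coarse}
It is very likely that
$\bigl|\sum_{t\in\cR_n}f_{k_0}(\Phi_{k_0}x_t)-\varphi(n)\lambda_d(R)\bigr|\lessapprox e_R$.
\end{lem}
\begin{proof}
Let $\Sigma_k=\sum_{t\in\cR_n}f_k(\Phi_kx_t)$. The derivatives of $f_0$ are $O(\lambda_d(R))$ by Lemma~\ref{density}. So \eqref{localKH} gives $|\Sigma_0-\varphi(n)\lambda_d(R)|\lessapprox n^\alpha\lambda_d(R)\le\sqrt{B_R}$. There are $O(\log n)$ steps, so it is enough to bound each difference $\Sigma_k-\Sigma_{k-1}$.

Let step $k\le k_0$ be in round $m$, and put $\ell=\ell_m$ and $X=n\ell^d\ge1$. For a cube $E$ of this step, let $E^*$ be the concentric cube of side $3\ell$. Put $\theta_E=0$ if $E^*\subset R$, and $\theta_E=\lambda_d(R\cap E^*)/\lambda_d(E^*)$ otherwise. By \eqref{layer},
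\begin{equation}\label{weights}
\sum_E\theta_E^2\le\sum_E\theta_E\le CX^{-2\alpha}B_R .
\end{equation}
If $E^*\subset R$, then $f_k=1$ on $E$. Otherwise $|D^jf_k|\lessapprox\ell^{-j}\theta_E$ on $E$ for $0\le j\le d$. This follows from Lemma~\ref{density} for round $m+1$, together with T(2) and T(3) for the remaining steps of round $m$.

Let $\psi_{E,\xi}=1_E\,(f_k\circ T_{E,\xi}-f_{k-1})$. On $E$, the function $f_{k-1}$ is the average of $f_k\circ T_{E,\xi}$ over $\xi$. So $\psi_{E,\xi}$ is smooth, has integral zero, and has pointwise mean zero over $\xi$. If $\xi_E$ is the vector used by $E$, then
$$\Sigma_k-\Sigma_{k-1}=\sum_EZ_E,\qquad Z_E=\sum_{t\in\cR_n}\psi_{E,\xi_E}(\Phi_{k-1}x_t).$$
Apply \eqref{localKH} to $\psi_{E,\xi_E}\circ\Phi_{k-1}$, using T(1) and T(3). This gives the nonrandom bound $|Z_E|\lessapprox X^\alpha\theta_E$.

For cubes that are not special, the $Z_E$ are conditionally independent with mean zero. By Hoeffding's inequality and \eqref{weights}, the absolute value of their sum is very likely $\lessapprox\sqrt{B_R}$.

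For special cubes, use Lemma~\ref{count} with $Q=Q_m$, words of length $k-1$, and $g=\theta_E/\max_{E'}\theta_{E'}$ on each $E$. We may assume that the maximum is positive. Since $Q_m^2=\ell^{-d(1-\tau)}$, it is very likely that
$$\sum_{E\text{ special}}\theta_E\lessapprox\max_E\theta_E+\ell^{d\tau}\sum_E\theta_E .$$
The hypothesis of that lemma holds when $m\ge1/\tau$. For smaller $m$ there are $O(1)$ cubes and the display is trivial. By \eqref{weights}, the special cubes contribute
$$\lessapprox\sqrt{B_R}+(X/n)^\tau X^{-\alpha}B_R\le2e_R,$$
because $X\ge1$ and $\tau<\alpha$.
\end{proof}

For the steps after $k_0$ we compare the true trajectories with free ones. Let $\cG$ be the information read by the end of step $k_0$. Copy the array of vectors, and in the copy replace every vector of a later step that has already been read by a fresh independent one. The later vectors of the copy are independent of $\cG$, and the whole copy has the law of the original array.

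Starting from $\Phi_{k_0}x_t$, apply steps $k_0+1,\dots,k(n)$ of the copy in two ways. Let $y_t^0$ be the result of using $\xi^0$ throughout. Let $y_t^1$ be the result of using $\xi^0$ before round $m_1(n)$ and $\xi^1$ from then on. Given $\cG$, both compositions are free. By Lemma~\ref{packing} and T(1), $\cR_n$ splits into $\lessapprox1$ classes in which the starting points are more than $3u$ apart. Within a class, the pairs $(y_t^0,y_t^1)$ involve disjoint sets of cubes, so they are conditionally independent.

\begin{lem}\label{compare}
It is very likely that
$$\sum_{t\in\cR_n}|1_R(z_t^0)-1_R(y_t^0)|+\sum_{t\in S}|1_R(z_t^1)-1_R(y_t^1)|\lessapprox e_R .$$
\end{lem}
\begin{proof}
Put $Q=n^{1/\beta}$, so that $Q^2=n^{1-\tau}$. Let $\mathcal Y$ be the set of points $\Phi^{w'}x_{t'}$ with $|w'|=k_0$ and $t'\in\cF(Q)$. Suppose that $\Phi_{k_0}x_t$ is more than $3u$ from $\mathcal Y$. By T(2), the cubes that $t$ can enter after step $k_0$ contain no possible position of a member of $\cF(Q)$. Since $Q_{m_0-1}\le Q$, their vectors were not replaced in the copy. By \eqref{separate}, $t$ does not share a cube with another active fraction of denominator above $Q$ either. So $z_t^s=y_t^s$.

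For every $t$, the points $z_t^s$ and $y_t^s$ are within $u$ of each other. If exactly one lies in $R$, then it lies in $U=R[u]$. Each is the image of $x_t$ under a word, in the original array or in the copy. So it is enough to fix a word $w$ of length $k(n)$, with prefix $w_0$ of length $k_0$, and to count the $t\in\cR_n$ such that
$$\mathrm{dist}(\Phi^{w_0}x_t,\mathcal Y)\le3u\qquad\text{and}\qquad\Phi^wx_t\in U .$$
The same bound will hold for the copy, which has the same law.

This count does not involve the switches. Condition on the vectors of the first $k_0$ steps only. Let $g(x)$ be the proportion of the ball of radius $4u$ about $x$ that lies in $U$. Each point of $\mathcal Y$ is within $3u$ of $\lessapprox1$ of the points $\Phi^{w_0}x_t$. By Lemma~\ref{density}, the conditional mean of the count is $\lessapprox\sum_{x\in\mathcal Y}g(x)$. Splitting into separated classes and using the Chernoff bound, the count is very likely $\lessapprox1+\sum_{x\in\mathcal Y}g(x)$. Lemma~\ref{count} applies to this sum when $2\epsilon<\tau/d$. Since $\int g=\lambda_d(U)$, it bounds the count by $\lessapprox1+n^{1-\tau}\lambda_d(U)$, and this is $\lessapprox e_R$ by \eqref{layer}.
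\end{proof}

\subsection{Choosing the Switches}

For a step function $f$ on the grid of mesh $2^{-J}$, define
$$\norm f_*=\inf\Bigl\{\sum_R|c_R|e_R\Bigm| f=\sum_Rc_R1_R\Bigr\},\qquad\omega(f,r)=\sup_{\norm x\le r}\norm{f(\cdot+x)-f}_{L^1(\T^d)}.$$
The triangle inequality gives $\omega(f,r')\le(1+r'/r)\omega(f,r)$. The smallest signed error for $f$ that the switches can produce is
$$\Lambda(f)=\sum_{t\in\cR_n\setminus S}f(z_t^0)+\sum_{t\in S}\min\{f(z_t^0),f(z_t^1)\}-\varphi(n)\int f .$$

\begin{lem}\label{gain}
There is $c=c(d)$ such that, very likely, all of these step functions satisfy
$$\Lambda(f)\le Cn^{c\epsilon}\norm f_*-C^{-1}n^{1-\beta/d-c\epsilon}\omega(f,h).$$
\end{lem}
\begin{proof}
By Lemma~\ref{compare}, replacing each $z_t^s$ by $y_t^s$ changes $\Lambda(f)$ by $\lessapprox\norm f_*$. The result is $\Lambda_0(f)-\frac12\sum_{t\in S}|a_t(f)|$, where $a_t(f)=f(y_t^0)-f(y_t^1)$ and
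$$\Lambda_0(f)=\sum_{t\in\cR_n\setminus S}f(y_t^0)+\sum_{t\in S}\frac{f(y_t^0)+f(y_t^1)}2-\varphi(n)\int f .$$
In the rest of the proof, means and variances are conditional on $\cG$.

The variable $1_R(y_t^s)$ has mean $f_{k_0}(\Phi_{k_0}x_t)$. It is either constant or equal to $1_{R[u]}(y_t^s)$. By Lemmas~\ref{packing} and~\ref{density} and by \eqref{layer}, the sum of the variances over $t$ is $\lessapprox n\lambda_d(R[u])\lessapprox B_R$. Bernstein's inequality in each class, together with Lemma~\ref{coarse}, shows that very likely $|\Lambda_0(1_R)|\lessapprox e_R$ for all $R$. Then $|\Lambda_0(f)|\lessapprox\norm f_*$ for all $f$.

Next let $T$ be the part of $S$ in one class, and let $\varsigma_t$ be independent random signs. For $p\ge1$, the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{lt} give
$$\E\sup_{\norm f_*\le1}\Bigl|\sum_{t\in T}\bigl(|a_t(f)|-\E|a_t(f)|\bigr)\Bigr|^p\le4^p\,\E\sup_{\norm f_*\le1}\Bigl|\sum_{t\in T}\varsigma_ta_t(f)\Bigr|^p .$$
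The supremum on the right is at most $\max_R|\sum_t\varsigma_ta_t(1_R)|/e_R$. This never exceeds $n$. It is very likely $\lessapprox1$ by Bernstein's inequality, because $\sum_t\E\,a_t(1_R)^2\lessapprox B_R$ as above. Markov's inequality with large $p$ now shows that, very likely,
$$\Bigl|\sum_{t\in S}\bigl(|a_t(f)|-\E|a_t(f)|\bigr)\Bigr|\lessapprox\norm f_*\qquad\text{for all } f .$$

It remains to bound the means from below. Let $\bar y_t$ be the common position of the two trajectories of $t$ at the start of round $m_1$. By Lemma~\ref{isolated} and T(1), every point of $\T^d$ is within $2n^\epsilon h\le\eta_{m_0}u/4$ of $\Phi_{k_0}x_t$ for some $t\in S$. So by Lemma~\ref{density}, the densities of the $\bar y_t$, $t\in S$, have a sum that is $\gtrapprox n$ everywhere. Put $\sigma=\eta_{m_1}\ell_{m_1}/4$. Given $\bar y_t$, the points $y_t^0$ and $y_t^1$ are independent, and each has density $\gtrapprox\sigma^{-d}$ on the ball of radius $\sigma$ about $\bar y_t$. Therefore
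$$\sum_{t\in S}\E|a_t(f)|\gtrapprox n\sigma^{-d}\int_{\norm x\le\sigma}\norm{f(\cdot+x)-f}_{L^1}\mrd x\gtrapprox n\,\omega(f,\sigma/2).$$
For the last inequality, write a translation by $x_0$, $\norm{x_0}\le\sigma/2$, as one by $x$ followed by one by $x_0-x$, and average over $\norm x\le\sigma/2$. Finally, $\omega(f,h)\le(1+2h/\sigma)\omega(f,\sigma/2)$ and $1+2h/\sigma\lessapprox n^{\beta/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHigh}]
Let $\cK$ be the convex hull of the functions $\pm1_{[0,a)}$ in \eqref{objective}. We first show that
\begin{equation}\label{haar}
\norm f_*\lessapprox n^\tau+n^{1-\tau}\omega(f,h)\qquad\text{for } f\in\cK .
\end{equation}
Let $P_j$ average a function of one variable over the dyadic intervals of length $2^{-j}$, and let $P_{-1}=0$. Then $f$ is the sum of its Haar components $f_{\mathbf j}=\bigl(\bigotimes_i(P_{j_i}-P_{j_i-1})\bigr)f$ over $\mathbf j\in\{0,\dots,J\}^d$. Write $f_{\mathbf j}=\sum_Rc_R1_R$ over the boxes with sides $2^{-j_i}$. For $f=1_{[0,a)}$, at most $2^d$ coefficients are nonzero and each has size at most one. So $\sum_R|c_R|\le2^d$ for all $f\in\cK$. For $\mathbf j\ne0$ and $r=2^{-\max_ij_i}$ we have $\norm{f_{\mathbf j}}_{L^1}\le2^d\omega(f,2r)$, and hence
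$$\sum_R|c_R|B_R=n\min(1,h/r)\norm{f_{\mathbf j}}_{L^1}\le3\cdot2^d\,n\,\omega(f,h).$$
For $\mathbf j=0$ we have $B_R=0$. Summing over $\mathbf j$ proves \eqref{haar}.

By \eqref{beta}, $1-\beta/d>1-\tau$. If $\epsilon$ is small and $n$ is large, then the negative term in Lemma~\ref{gain} absorbs the contribution of the last term of \eqref{haar}. So it is very likely that $\max_{f\in\cK}\Lambda(f)\lessapprox n^\tau$.

For $p\in[0,1]^S$, let $\Lambda(p,f)$ be $\Lambda(f)$ with each minimum replaced by $(1-p_t)f(z_t^0)+p_tf(z_t^1)$. This is affine in $p$ and linear in $f$, and $\min_p\Lambda(p,f)=\Lambda(f)$. By the minimax theorem and the symmetry of $\cK$, a single $p$ has $|\Lambda(p,f)|\lessapprox n^\tau$ for all $f\in\cK$.

We round $p$ with the theorem of \citet{bf}, applied to dyadic boxes as in \citet{beck81}. It states that if each element of $S$ belongs to at most $D$ sets of a family, then there is an $s\in\{0,1\}^S$ with $|\sum_{t\in A}(s_t-p_t)|\le D$ for every set $A$ of the family. The sets $\{t\in S\mid z_t^0\in R\}$ and $\{t\in S\mid z_t^1\in R\}$ allow $D=2(J+1)^d$. Each box in \eqref{objective} is a disjoint union of at most $(J+1)^d$ dyadic boxes. Rounding therefore costs $O(\log(n)^{2d})$, and $\mathcal D_n\lessapprox n^\tau$ is very likely. By the Borel--Cantelli lemma we can fix the vectors so that this bound holds for all $n\ge q_0$.

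By T(1) and T(2), the maps $\Phi_k$ converge uniformly to a volume-preserving bi-Lipschitz map $\Phi$, and $\norm{\Phi x-\Phi_{k(n)}x}\le n^{-2}$. Let $A\subset\T^d$ be a product of arcs. The number of $t\in\cR_n$ with $\Phi x_t\in A$ lies between the corresponding counts for $\Phi_{k(n)}$ and two products of grid arcs of volume $\lambda_d(A)+O(1/n)$. The indicator of each is a signed sum of $O(1)$ indicators from \eqref{objective}. So that number differs from $\varphi(n)\lambda_d(A)$ by $\lessapprox n^\tau$. The lattice $\{i/n\}$ is the disjoint union of the $\cR_q$ over the $O(n^\epsilon)$ divisors $q$ of $n$, and so
$$\bigl|\#\{0\le i<n\mid\Phi x_{i/n}\in A\}-n\lambda_d(A)\bigr|\lessapprox n^\tau .$$

To return to the cube, apply the tent map $x\mapsto1-|2x-1|$ in each coordinate, as is done for lattice rules \citep{hick}. This gives a Lipschitz map $\Pi:\T^d\to[0,1]^d$ that preserves the uniform distribution, and $\Pi^{-1}([0,a))$ is a product of arcs. The curve $H(t)=\Pi(\Phi x_t)$ is admissible and has $D_n(H)\lessapprox n^{\tau-1}$. Since $\tau<1-\gamma$, this is $O(n^{-\gamma})$ for small enough $\epsilon$.
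\end{proof}

\section{Discussion}\label{discussion}

Theorems~\ref{ThmLower}, \ref{ThmPeano} and~\ref{ThmHigh} give
\begin{align*}
\gamma_2&=\frac34,\\
\frac12+\frac1{2d}\le\gamma_d&\le1-\frac1{d+1},\qquad d\ge3,\\
\frac12+\frac12\sqrt{1-8/d}\le\gamma_d&\le1-\frac1{d+1},\qquad d\ge9 .
\end{align*}
For $d\ge9$, the value $\tau=2/(d-3)\le1/3$ satisfies $\tau(1-\tau)\ge2/d$, so the last lower bound is at least $1-2/(d-3)$. Thus $1-\gamma_d$ has exact order $1/d$. The decay of the exponent $1/d$ in \citet{ho} can be avoided by changing the curve, with the same inputs and the same H\"older exponent. On the other hand, no admissible curve in any dimension $d\ge2$ gives the lattices the rate $n^{-1+o(1)}$ of standard quasi-Monte Carlo rules.

When the bound must be uniform over shifts, \eqref{low2} and Theorem~\ref{ThmPeano} show that the best exponent is $1/2+1/(2d)$, with a gap of only $\log(n)^4$ between the bounds. The further gain in Theorem~\ref{ThmHigh} therefore depends on the arithmetic of the points $i/n$. It enters through the bound $|t-t'|\ge1/(nq)$ behind \eqref{separate}.

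We have not determined $\gamma_d$ exactly for any $d\ge3$. For large $d$, our two bounds on $1-\gamma_d$ differ by a factor tending to two. The curve of Theorem~\ref{ThmPeano} is one-to-one almost everywhere, like Hilbert's, and it can be evaluated by descending a ternary tree. Theorem~\ref{ThmHigh} is only an existence result, with very large constants. Its curve is one-to-one almost everywhere as a curve in the torus, but the tent map makes it $2^d$-to-one in the cube. We do not know whether that last feature can be removed.

\begin{thebibliography}{99}

\bibitem[Bateman and Chowla(1963)]{bc}
Bateman, P.~T. and Chowla, S. (1963). Some special trigonometrical series related to the distribution of prime numbers. \emph{J. London Math. Soc.}, 38:372--374.

\bibitem[Beck(1981)]{beck81}
Beck, J. (1981). Balanced two-colorings of finite sets in the square I. \emph{Combinatorica}, 1:327--335.

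\bibitem[Beck(1987)]{beck87}
Beck, J. (1987). Irregularities of distribution I. \emph{Acta Math.}, 159:1--49.

\bibitem[Beck and Fiala(1981)]{bf}
Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3:1--8.

\bibitem[Ching and Chui(1973)]{cc}
Ching, C.-H. and Chui, C.~K. (1973). Recapturing a holomorphic function on an annulus from its mean boundary values. \emph{Proc. Amer. Math. Soc.}, 41(1).

\bibitem[Doerr(2022)]{doerr}
Doerr, B. (2022). A sharp discrepancy bound for jittered sampling. \emph{Math. Comp.}, 91. arXiv:2103.15712.

\bibitem[Dwivedi et~al.(2019)]{dfgr}
Dwivedi, R., Feldheim, O.~N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174:103--131.

\bibitem[Gerber and Chopin(2015)]{gc}
Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. \emph{J. R. Stat. Soc. Ser. B}, 77:509--579.

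\bibitem[He and Owen(2014)]{ho}
He, Z. and Owen, A.~B. (2014). Extensible grids: uniform sampling on a space-filling curve. arXiv:1406.4549.

\bibitem[Hickernell(2002)]{hick}
Hickernell, F.~J. (2002). Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}. Springer.

\bibitem[Keller et~al.(2022)]{kwb}
Keller, A., W\"achter, C., and Binder, N. (2022). Rendering along the Hilbert curve. arXiv:2207.05415.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Niederreiter(1992)]{nied}
Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM.

\bibitem[Pausinger and Steinerberger(2016)]{ps}
Pausinger, F. and Steinerberger, S. (2016). On the discrepancy of jittered sampling. \emph{J. Complexity}, 33:199--216.

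\bibitem[Roth(1954)]{roth}
Roth, K.~F. (1954). On irregularities of distribution. \emph{Mathematika}, 1:73--79.

\bibitem[Sagan(1994)]{sagan}
Sagan, H. (1994). \emph{Space-Filling Curves}. Springer.

\bibitem[Schretter et~al.(2016)]{schretter}
Schretter, C., He, Z., Gerber, M., Chopin, N., and Niederreiter, H. (2016). Van der Corput and golden ratio sequences along the Hilbert space-filling curve. In \emph{Monte Carlo and Quasi-Monte Carlo Methods}. Springer.

\bibitem[Xian and Xu(2023)]{xx}
Xian, J. and Xu, X. (2023). Star discrepancy bounds based on Hilbert space filling curve stratified sampling and its applications. arXiv:2301.09079.

\end{thebibliography}
\end{document}
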